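\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}},ref={(\alph*)}}

\title{On the congestion delay in first-order optimal-exit\\ mean field games with a distant target}
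\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a first-order optimal-exit mean field game in $\R^d$, $d\ge2$. The maximal speed of an agent is a nonincreasing function, with negative slope at zero, of the convolution of the crowd with a compactly supported, radially nonincreasing kernel. We ask how much congestion adds to the cost of a trip that would cost $L$ in empty space. For every initial distribution and every equilibrium, this delay is $O(L^{1/3})$ if $d=2$, $O(\log L)$ if $d=3$, and bounded if $d\ge4$. Suppose now that $d\in\{2,3\}$ and that the target is compact. If the crowd starts from a single point, every equilibrium attains these orders. If, in addition, the kernel is positive definite, we compute the exact constants and the limit shape of the crowd. For crowds of bounded initial diameter, the least mean delay that a planner can achieve is of order $L^{1/5}$ if $d=2$ and $(\log L)^{2/3}$ if $d=3$.

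\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49N80, 91A16, 35Q89.

\medskip
\noindent\textbf{Keywords.} Mean field games, Lagrangian equilibria, congestion, critical dimension, limit shape, price of anarchy.
\end{abstract}

\section{Introduction}

Mean field games (MFGs) \cite{LL,HMC} describe large populations of rational agents, and crowd motion is one of their natural applications. In the optimal-exit games of \cite{MS,DM,SM,M}, each agent travels to a target set $\Gamma$ and pays their travel time plus an exit cost. Congestion acts through a speed limit: if $m_t$ is the distribution of the crowd at time $t$, a trajectory $\gamma$ must satisfy $\abs{\dot\gamma(t)}\le K(m_t,\gamma(t))$. The standard example is
\begin{equation}\label{eq:K}
K(\mu,x)=\kappa\left(\int_{\R^d}\chi(x-x')\,\eta(x')\diff\mu(x')\right),
\end{equation}
where $\kappa$ is nonincreasing, $\chi$ is an interaction kernel, and $\eta$ discounts the agents who have already arrived.

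In unbounded state spaces, equilibria were constructed by Sadeghi Arjmand and Mazanti \cite{SM} and by Mazanti \cite{M}, who also estimated how fast $m_t$ approaches its limit $m_\infty$. These estimates rest on a bound for the travel time in which an agent walks the whole way at the lowest possible speed, as though the entire crowd stayed next to them. However, the crowd has finite mass, and a long trip leaves much room to avoid it. This suggests the question studied here: \emph{how much time does congestion actually cost on a trip of length $L$?}

We call \emph{delay} the difference between the cost paid by an agent and the cost they would pay if they were alone. A heuristic computation indicates what to expect. A crowd that spreads sideways over a width $w$ loses a time $w^2/L$ through detours and a time $L/w^{d-1}$ through congestion. The two terms balance for $w=L^{2/(d+1)}$, and both are then equal to $L^{(3-d)/(d+1)}$. Thus dimension three should be critical.

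We prove the following results for \eqref{eq:K} in $\R^d$, $d\ge2$. We assume that $\kappa$ and $\chi$ are Lipschitz continuous, that $\kappa$ is positive with $\kappa(s)=1-bs+O(s^2)$ and $b>0$, and that $\chi$ is radially nonincreasing with compact support. Section~\ref{sec:hyp} gives the full list of assumptions.

\begin{itemize}
\item The delay of an agent whose trip would cost $L$ in empty space is $O(L^{1/3})$ if $d=2$, $O(\log L)$ if $d=3$, and $O(1)$ if $d\ge4$, whatever the other agents do (Theorem~\ref{thm:upper}). For a compact target, this gives two-sided convergence rates for $m_t$ (Corollary~\ref{cor:rates}).
\end{itemize}
In the remaining results, $d\in\{2,3\}$, the target is compact, and $\eta=1$ far from it.
\begin{itemize}
\item For a crowd of bounded diameter at distance $L$ from the target, the least mean delay achievable by a planner is of order $L^{1/5}$ if $d=2$ and $(\log L)^{2/3}$ if $d=3$ (Theorem~\ref{thm:planner}). In particular, the mean delay at equilibrium tends to infinity with $L$.
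\item If the crowd starts from a single point, then every equilibrium attains the orders $L^{1/3}$ and $\log L$ (Theorem~\ref{thm:atom}). If moreover the kernel is positive definite, the delay is asymptotic to
\[
\tfrac12(3\pi a)^{2/3}L^{1/3}\quad(d=2),\qquad \sqrt{a/\pi}\,\log L\quad(d=3),
\]
where $a$ is $b$ times the integral of $\chi$ over a hyperplane through the origin. The rescaled trajectories then converge in law to an explicit limit (Theorem~\ref{thm:exact}). In the plane, the width of the crowd follows a radial Kepler orbit. In space, the trajectories fill an ellipsoid.
\end{itemize}
For crowds without atoms and $d\in\{2,3\}$, our upper and lower bounds on the equilibrium delay do not match (Remark~\ref{rem:open}).

The proofs use no potential structure, uniqueness, or regularity of equilibria. The key observation is that agents with a common starting point all lie on one wavefront, since none of them can afford to fall behind. We show that this front is nearly flat at the scale of the kernel, except on a small set. The game then reduces, up to controlled errors, to a monotone game in the $d-1$ transverse variables. A planner does better by staggering the departures, which thickens the front.

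Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:model} presents the model and relates our results to earlier work. Section~\ref{sec:prelim} contains the preliminary estimates, including the flatness of the front. The main results are stated and proved in Section~\ref{sec:main}.

\section{Notation and definitions}\label{sec:notation}

Throughout, $d\ge2$, $n=d-1$, and
\begin{equation}\label{eq:Theta}
\Theta(L)=\int_0^L(1+t)^{-\frac{2n}{n+2}}\diff t .
\end{equation}
This function is increasing, concave, and $1$-Lipschitz. As $L\to+\infty$, it is asymptotic to $3L^{1/3}$ if $d=2$ and to $\log L$ if $d=3$, and it is bounded if $d\ge4$.

Closed balls are denoted by $\overline B(x,R)$. We write $\mathcal C$ for the space of continuous curves $\R_+\to\R^d$ with locally uniform convergence, and $\mathcal P(X)$ for the set of Borel probability measures on $X$. Given $Q\in\mathcal P(\mathcal C)$, the law of $\gamma(t)$ under $Q$ is denoted by $m_t$. The set of probability measures with finite moment of order $p$ is $\mathcal P_p(\R^d)$, and $\mathbf W_p$ is the Wasserstein distance. Convergence for $\mathbf W_2$ amounts to weak convergence together with convergence of second moments; see \cite{S} for this fact and for the gluing lemma. For a finite nonnegative measure $\nu$ on a Euclidean space, we set
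\[
N_R(\nu)=(\nu\otimes\nu)\bigl(\{(x,x')\mid\abs{x-x'}\le R\}\bigr).
\]

A \emph{frame} consists of a point $x_0$, a unit vector $e$, and an isometric identification of $e^\perp$ with $\R^n$. The point $x_0+ze+y$, with $y\in e^\perp$, has coordinates $(z,y)$, and curves are written $\gamma=(z,y)$, $\gamma'=(z',y')$, and so on. A frame \emph{attached to} $x_0\ne0$ is one with base point $x_0$ and $e=-x_0/\abs{x_0}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on the data $d,\kappa,\chi,\Gamma,g,R_0$ introduced below. We write $A\asymp B$ if $cB\le A\le CB$.

\section{The model}\label{sec:model}

\subsection{Description of the model}

Let $\Gamma\subset\R^d$ be the target, $g\colon\Gamma\to\R_+$ the exit cost, and $K$ as in \eqref{eq:K}. For $Q\in\mathcal P(\mathcal C)$, put
\[
\rho_Q(t,x)=\int\chi(x-x')\eta(x')\diff m_t(x'),\qquad k_Q(t,x)=\kappa(\rho_Q(t,x)).
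\]
A Lipschitz curve is \emph{$Q$-admissible} if $\abs{\dot\gamma(t)}\le k_Q(t,\gamma(t))$ for almost every $t$. Its \emph{cost} is the time it needs to first reach $\Gamma$ plus the value of $g$ at the point reached. The value function $\varphi_Q(t,x)$ is the infimum of the costs of $Q$-admissible curves leaving $x$ at time $t$. In particular, $\varphi_Q(t,\cdot)=g$ on $\Gamma$. We denote by $\tau(\gamma)$ the first time at which $\gamma\in\mathcal C$ belongs to $\Gamma$.

\begin{definition}
Let $m_0\in\mathcal P(\R^d)$.
\begin{enumerate}
\item A \emph{plan} for $m_0$ is a measure $Q\in\mathcal P(\mathcal C)$ under which $\gamma(0)$ has law $m_0$ and almost every curve is $Q$-admissible, reaches $\Gamma$, and is constant after $\tau(\gamma)$.
\item A curve with these three properties is \emph{$Q$-optimal} if its cost is $\varphi_Q(0,\gamma(0))$. A plan $Q$ is an \emph{equilibrium} if $Q$-almost every curve is $Q$-optimal.
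\end{enumerate}
\end{definition}

These are the Lagrangian equilibria of \cite[Definition~3.5]{M}. We normalize $\kappa(0)=1$, so that an agent alone in $\R^d$ would pay
\[
\varphi^0(x)=\min_{x_*\in\Gamma}\bigl(\abs{x-x_*}+g(x_*)\bigr).
\]

\begin{definition}
The \emph{delay} at $x$ is $\Delta_Q(x)=\varphi_Q(0,x)-\varphi^0(x)$. The \emph{mean delay} of a plan $Q$ is
\[
\mathcal D(Q)=\int\bigl(\tau(\gamma)+g(\gamma(\tau(\gamma)))-\varphi^0(\gamma(0))\bigr)\diff Q(\gamma).
\]
The \emph{planner's delay} $\mathcal S(m_0)$ is the infimum of $\mathcal D(Q)$ over all plans for $m_0$.
\end{definition}

These quantities are nonnegative because $k_Q\le1$. At an equilibrium, $\mathcal D(Q)=\int\Delta_Q\diff m_0$.

\subsection{Main assumptions and their consequences}\label{sec:hyp}

\begin{enumerate}[label={\textup{(H\arabic*)}},ref={(H\arabic*)}]
\item\label{H1} The set $\Gamma$ is closed and nonempty, and $g$ has a Lipschitz constant smaller than $1$.
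\item\label{H2} The function $\kappa\colon\R_+\to(0,1]$ is Lipschitz continuous and nonincreasing, and $\kappa(s)=1-bs+O(s^2)$ as $s\to0$, with $b>0$. The kernel $\chi\colon\R^d\to\R_+$ is a Lipschitz continuous nonincreasing function of $\abs x$, with $\chi(0)>0$ and $\chi(x)=0$ for $\abs x\ge1$. The weight $\eta\colon\R^d\to[0,1]$ is continuous.
\item\label{H3} For some $R_0>0$, we have $\Gamma\subset\overline B(0,R_0)$ and $\eta=1$ outside $\overline B(0,R_0)$.
\item\label{H4} The function $\chi_0\colon\R^n\to\R_+$ given by $\chi_0(y)=\chi(0,y)$ is positive definite, that is, $\iint\chi_0(y-y')\diff\nu(y)\diff\nu(y')\ge0$ for every finite signed measure $\nu$.
\end{enumerate}

Taking the free speed and the range of $\chi$ equal to $1$ is only a choice of units. Hypothesis \ref{H4} is used only in Section~\ref{sec:exact}. It holds whenever $\chi$ is positive definite on $\R^d$, for instance if $\chi$ is the convolution of the indicator function of $\overline B(0,\frac12)$ with itself.

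Set $v=\kappa(\chi(0))$. Since $0\le\rho_Q\le\chi(0)$, hypothesis \ref{H2} gives
\begin{equation}\label{eq:k}
v\le k_Q\le1,\qquad c\rho_Q\le1-k_Q\le C\rho_Q,\qquad 1/k_Q\le 1+C\rho_Q .
\end{equation}
In particular, walking at speed $v$ is always admissible. By \cite[Proposition~3.8]{M}, the standing assumptions of \cite{M} follow from \ref{H1} and \ref{H2}, with $K_{\min}=v$ and $K_{\max}=1$. We shall use the following facts, which are contained in \cite[Theorems~5.2 and~5.4, Propositions~4.5 and~4.8]{M}.

\begin{proposition}\label{prop:known}
Assume \ref{H1} and \ref{H2}.
\begin{enumerate}
\item Every $m_0\in\mathcal P(\R^d)$ admits an equilibrium. At any equilibrium, $m_t$ converges weakly to the law $m_\infty$ of the exit point $\gamma(\tau(\gamma))$. If $m_0\in\mathcal P_p(\R^d)$, then $m_t\in\mathcal P_p(\R^d)$ for all $t\in[0,+\infty]$.
\item\label{known:DPP} If $Q\in\mathcal P(\mathcal C)$ and $\gamma$ is $Q$-admissible, then $\varphi_Q(0,\gamma(0))\le t+\varphi_Q(t,\gamma(t))$ for all $t\ge0$. Equality holds if $\gamma$ is $Q$-optimal and $t\le\tau(\gamma)$.
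\item\label{known:mono} For all $Q\in\mathcal P(\mathcal C)$ and $x\in\R^d$, the map $t\mapsto t+\varphi_Q(t,x)$ is strictly increasing.
\end{enumerate}
\end{proposition}

\subsection{Comparison to other works}

The model was introduced in compact spaces in \cite{MS}, and exit costs were added in \cite{DM}. The earlier results closest to ours are those of \cite{SM,M} on noncompact spaces. In the present setting, \cite[Proposition~4.2]{M} bounds the delay by $(1/v-1)L+C$. Accordingly, if $m_0$ has a density decaying like $e^{-\lambda\abs x}$, then \cite[Corollary~5.6]{M} bounds $\mathbf W_p(m_t,m_\infty)^p$ with the exponential rate $\lambda v$. Those results allow much more general $K$. For \eqref{eq:K} and a compact target, we show that the true rate is $\lambda$. The more recent work \cite{MPS} proves existence for a potential game with free final time, in which the interaction enters the cost and not the speed. The inefficiency of equilibria in other classes of MFGs is studied in \cite{CR,CGT}. We know of no earlier result on the sharp growth of the delay with the distance.

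In Theorem~\ref{thm:exact}, the transverse motion is formally governed by the local system
\begin{equation}\label{eq:local}
-\partial_tu+\tfrac12\abs{\nabla u}^2=a\mu,\qquad\partial_t\mu-\operatorname{div}(\mu\nabla u)=0\qquad\text{in }(0,1)\times\R^{d-1},
\end{equation}
with a Dirac mass at both ends. Its solutions with parabolic density are not new. For $d-1=1$, the solution used below, including the number $(3\pi)^{2/3}/2$, was computed by Kamenev, Meerson, and Sasorov \cite[Section~III.A]{KMS} in their study of large deviations for the KPZ equation. It was also obtained by Lions and Souganidis, as reported in \cite{CMP2}. Parabolic profiles in two transverse variables are classical in the theory of self-focusing \cite{ASK}. In one-dimensional MFGs, self-similar profiles and their attracting role are studied in \cite{BGU,CMP1,Mu}. Dirac data are treated in \cite{CMP2}, including a critical case in which, as for $d=3$ here, the value diverges logarithmically.

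Our contribution on this point is to prove that these solutions describe \emph{every} equilibrium of the nonlocal speed-constrained game issued from a distant point. We do not use any result on \eqref{eq:local}. The computation in Lemma~\ref{lem:key} is a perturbed form of the monotonicity argument of Lasry and Lions \cite{LL}. Averaging over a fan of paths, as in Theorem~\ref{thm:upper}, is a classical device, used for congested transport in \cite{CJS}.

\section{Preliminary results}\label{sec:prelim}

Hypotheses \ref{H1} and \ref{H2} are in force in this section.

\subsection{Properties of admissible curves and measures}

Fix a frame and $Q\in\mathcal P(\mathcal C)$. If $\gamma=(z,y)$ is $Q$-admissible, then $1-\dot z$ is the rate at which it falls behind a free agent. For almost every $t$,
\begin{equation}\label{eq:lag}
\begin{aligned}
1-\dot z=\tfrac12\abs{\dot\gamma-e}^2+\tfrac12(1-\abs{\dot\gamma}^2)
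&\ge\tfrac12\abs{\dot\gamma-e}^2+\tfrac12\bigl(1-k_Q(t,\gamma)^2\bigr)\\
&\ge\tfrac12\abs{\dot\gamma-e}^2+c\rho_Q(t,\gamma).
\end{aligned}
\end{equation}
Note that $\abs{\dot\gamma-e}\ge\abs{\dot y}$. The next two lemmas show that the two terms on the right cannot both be small.

\begin{lemma}\label{lem:pairs}
Let $\nu$ be a finite nonnegative measure on $\R^d$.
\begin{enumerate}
\item We have $\iint\chi(x-x')\diff\nu\diff\nu\asymp N_1(\nu)$, and $N_R(\nu)\le CR^dN_1(\nu)$ for $R\ge1$.
\item If $A$ is a box with sides $l_1,\dots,l_d$, then $\nu(A)^2\le CN_1(\nu)\prod_i(1+l_i)$.
\end{enumerate}
The same statements hold with $n$ and $\chi_0$ in place of $d$ and $\chi$.
\end{lemma}

\begin{proof}
Choose $r_0\in(0,1)$ such that $\chi\ge\chi(0)/2$ on $\overline B(0,r_0)$. Partition the space into cubes $A_i$ of diameter $r_0$ and set $\Sigma=\sum_i\nu(A_i)^2$. Then $c\Sigma\le\iint\chi\diff\nu\diff\nu\le CN_1(\nu)$. Each cube lies within distance $R$ of at most $CR^d$ cubes, so the inequality $2\nu(A_i)\nu(A_j)\le\nu(A_i)^2+\nu(A_j)^2$ gives $N_R(\nu)\le CR^d\Sigma$. This proves (a). The box meets at most $C\prod_i(1+l_i)$ cubes, so (b) follows from the Cauchy--Schwarz inequality.
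\end{proof}

\begin{lemma}\label{lem:hardy}
Let $T\ge2$ and $\alpha\in(0,1]$. Let $y\colon[0,T]\to\R^n$ be a random $1$-Lipschitz curve, and set $\sigma(t)^2=\E\abs{y(t)-y(0)}^2$. Then
\[
1+\int_0^T\Bigl(\E\abs{\dot y}^2+\alpha(1+\sigma)^{-n}\Bigr)\diff t\ge c\,\alpha^{\frac2{n+2}}\,\Theta(T).
\]
\end{lemma}

\begin{proof}
Hardy's inequality gives $\int_1^Tt^{-2}(1+\sigma)^2\diff t\le2+8\int_0^T\E\abs{\dot y}^2\diff t$. Since $A+B\ge A^{\frac n{n+2}}B^{\frac2{n+2}}$ for $A,B\ge0$, we also have
\[
t^{-2}(1+\sigma)^2+\alpha(1+\sigma)^{-n}\ge\alpha^{\frac2{n+2}}t^{-\frac{2n}{n+2}}.
\]
Integrate over $[1,T]$ and use $\Theta(T-1)\ge\Theta(T)/2$.
\end{proof}

To build competitors, we prescribe the transverse motion and spend the remaining speed moving forward. Let $\mu_t$ be the law of $y(t)$ under $Q$. For $y,u\in\R^n$ with $\abs u\le v/2$, define
\[
q(t,y)=1-\kappa\bigl(\chi_0*\mu_t(y)\bigr),\qquad\mathcal L(t,y,u)=1-\sqrt{(1-q(t,y))^2-\abs u^2}\in[0,1].
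\]
Note that $q\le C\chi_0*\mu_t$ and $1-q\ge v$.

\begin{lemma}\label{lem:steer}
If $Y$ is a $\frac v2$-Lipschitz curve in $\R^n$ and $\dot Z=1-\mathcal L(t,Y,\dot Y)$, then $(Z,Y)$ is $Q$-admissible. Moreover,
\begin{equation}\label{eq:Lbound}
\mathcal L(t,y,u)\le\bigl(1+\abs u^2/v^2\bigr)\bigl(q(t,y)+\tfrac12\abs u^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $\chi(z,y)\le\chi_0(y)$ and $\eta\le1$, we have $k_Q(t,(z,y))\ge1-q(t,y)$ for every $z$. The speed of $(Z,Y)$ is $1-q(t,Y)$, so this curve is admissible. Next, let $A=(1-q)+(1-\mathcal L)\ge v$. Then $\mathcal L=q+\abs u^2/A\le q+\abs u^2/v$, and hence
\[
\frac1A=\frac12+\frac{q+\mathcal L}{2A}\le\frac12+\frac qv+\frac{\abs u^2}{2v^2}.
\]
Substituting this into $\mathcal L=q+\abs u^2/A$ gives \eqref{eq:Lbound}.
\end{proof}

\subsection{Properties of optimal curves with a common origin}\label{sec:front}

We now also assume \ref{H3}. Let $Q$ be an equilibrium, let $x_0$ be a point with $L=\abs{x_0}$ large, and use a frame attached to $x_0$. Denote by $\mathcal O$ the set of $Q$-optimal curves starting at $x_0$, and put
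\begin{equation}\label{eq:T}
\Delta=\Delta_Q(x_0),\qquad T=\varphi_Q(0,x_0)-\max_\Gamma g=L+\Delta+O(1).
\end{equation}

\begin{lemma}\label{lem:front}
Let $\gamma\in\mathcal O$.
\begin{enumerate}
\item\label{front:energy} We have $\abs{y(T)}\le C$, $\int_0^T(1-\dot z)\diff t=\Delta+O(1)$, and
\begin{equation}\label{eq:energy}
\int_0^T\bigl(\abs{\dot\gamma-e}^2+\rho_Q(t,\gamma(t))\bigr)\diff t\le C(\Delta+1).
\end{equation}
\item\label{front:eta} We have $\eta(\gamma(t))=1$ for $t<T-2R_0/v$.
\item\label{front:first} If $t\le T$, then no $Q$-admissible curve leaving $x_0$ at time $0$ visits the point $\gamma(t)$ before time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Optimality gives $T\le\tau(\gamma)\le T+\max g$. Thus $\abs{z(T)-L}+\abs{y(T)}\le C$, and (a) follows from \eqref{eq:T} and \eqref{eq:lag}. If $\gamma(t)\in\overline B(0,R_0)$, then $\Gamma$ can be reached by time $t+2R_0/v$. Hence $T\le t+2R_0/v$ by Proposition~\ref{prop:known}\ref{known:DPP}, which proves (b). Finally, a visit to $\gamma(t)$ at a time $s<t$ would give, by Proposition~\ref{prop:known}\ref{known:DPP} and \ref{known:mono},
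\[
\varphi_Q(0,x_0)\le s+\varphi_Q(s,\gamma(t))<t+\varphi_Q(t,\gamma(t))=\varphi_Q(0,x_0).\qedhere
\]
\end{proof}

Property \ref{front:first} has two consequences. The first is a comparison principle.

\begin{lemma}\label{lem:compare}
Let $\gamma_1,\gamma_2\in\mathcal O$ and $0\le t_1<t_2\le T$, with $z_1(t_1)\le z_2(t_2)$. Let $Y\colon[t_1,t_2]\to\R^n$ be $\frac v2$-Lipschitz, with $Y(t_i)=y_i(t_i)$ for $i=1,2$. Then
\[
\bigl(t_2-z_2(t_2)\bigr)-\bigl(t_1-z_1(t_1)\bigr)\le\int_{t_1}^{t_2}\mathcal L(t,Y,\dot Y)\diff t .
\]
\end{lemma}

\begin{proof}
Follow $\gamma_1$ until time $t_1$, and then the curve $(Z,Y)$ of Lemma~\ref{lem:steer} with $Z(t_1)=z_1(t_1)$. If the inequality fails, then $Z(t_2)>z_2(t_2)$, so $Z(t_2-s)=z_2(t_2)$ for some $s\in(0,t_2-t_1]$. At that time the curve is within distance $vs/2$ of $\gamma_2(t_2)$. Walking at speed $v$, one reaches this point by time $t_2-s/2$, contrary to Lemma~\ref{lem:front}\ref{front:first}.
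\end{proof}

The second consequence is the flatness of the front.

\begin{definition}
Let $\gamma\in\mathcal O$ and $t\le T$. We say that $\gamma$ is \emph{$\delta$-straight} at $t$ if
\[
\abs{\gamma(t)-\gamma(t-s)-se}\le\delta s\quad\text{for all }s\in[0,t].
\]
We say that $\gamma$ is \emph{$\eps$-regular} at $t$ if $t\ge2/\eps$, $\gamma$ is $\eps^2$-straight at $t$, and $m_t(\overline B(\gamma(t),5/\eps))\le\eps^2$.
\end{definition}

If $\gamma$ is not $\delta$-straight at $t$, then the average of $\abs{\dot\gamma-e}^2$ over some interval $[t-s,t]$ exceeds $\delta^2$. By the Hardy--Littlewood maximal inequality and \eqref{eq:energy}, every $\gamma\in\mathcal O$ therefore satisfies
\begin{equation}\label{eq:maximal}
\abs[\big]{\{t\in[0,T]\mid\gamma\text{ is not $\delta$-straight at }t\}}\le C\delta^{-2}(\Delta+1).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $\gamma,\gamma'\in\mathcal O$ and $t\le T$, with $\abs{y(t)-y'(t)}\le1$.
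\begin{enumerate}
\item\label{flat:crude} If both curves are $\frac v2$-straight at $t$, then $\abs{z(t)-z'(t)}\le2/v$.
\item\label{flat:fine} If both are $\eps$-regular at $t$, with $0<\eps\le v/2$, then $\abs{z(t)-z'(t)}\le C\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $h=z'(t)-z(t)\ge0$. Straightness gives $z(t)\ge0$, so $h\le t$.

In case (a), we have $\abs{\gamma(t)-\gamma'(t-h)}\le1+vh/2$. Following $\gamma'$ until time $t-h$ and then walking at speed $v$, one reaches $\gamma(t)$ by time $t-h/2+1/v$. Lemma~\ref{lem:front}\ref{front:first} gives $h\le2/v$.

In case (b), part (a) gives $h\le1/\eps$. Thus $s=h+1/\eps$ satisfies $s\le2/\eps\le t$. The segment from $\gamma'(t-s)$ to $\gamma(t)$ lies in $\overline B(\gamma'(t),2/\eps)$. By the straightness of $\gamma'$, its length is at most
\[
\sqrt{\eps^{-2}+1}+\eps^2s\le\eps^{-1}+3\eps .
\]
All agents have speed at most $1$. Hence an agent who is within distance $1$ of this segment at some time in $[t-s,t]$ is in $\overline B(\gamma'(t),5/\eps)$ at time $t$. It follows that $\rho_Q\le\chi(0)\eps^2$, and so $1/k_Q\le1+C\eps^2$, on the segment during $[t-s,t]$. By Lemma~\ref{lem:front}\ref{front:first}, an agent who leaves $\gamma'$ at time $t-s$ cannot cover the segment before time $t$. Therefore $h+\eps^{-1}\le(1+C\eps^2)(\eps^{-1}+3\eps)$, which gives $h\le C\eps$.
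\end{proof}

\section{Main results}\label{sec:main}

\subsection{Upper bound on the delay and convergence rates}

For $L>0$ and $t\in[0,L]$, let $f_L(t)=(1+\min(t,L-t))^{2/(n+2)}$. Then
\begin{equation}\label{eq:fL}
f_L(0)=f_L(L)=1,\qquad\dot f_L^2\le f_L^{-n}\le1,\qquad\int_0^Lf_L^{-n}\diff t\le2\Theta(L).
\end{equation}

\begin{theorem}\label{thm:upper}
Assume \ref{H1} and \ref{H2}. There exists $C>0$, depending only on $d$, $\kappa$, and $\chi$, such that
\[
\Delta_Q(x)\le C\,\Theta(\varphi^0(x))\qquad\text{for all }Q\in\mathcal P(\mathcal C)\text{ and }x\in\R^d.
\]
\end{theorem}

\begin{proof}
Let $x_*$ be a minimizer in the definition of $\varphi^0(x)$, and let $L=\abs{x-x_*}\le\varphi^0(x)$. We may assume that $L>0$. Use a frame in which $x=(0,0)$ and $x_*=(L,0)$. Let $\xi$ be uniformly distributed in the unit ball of $\R^n$, and set $Y=\frac v2(f_L-1)\xi$.

The probability that $Y(t)$ lies in a given ball of radius $1$ is at most $Cf_L(t)^{-n}$. By Fubini's theorem, $\E\,q(t,Y(t))\le Cf_L(t)^{-n}$. It follows from \eqref{eq:Lbound} and \eqref{eq:fL} that $\int_0^L\mathcal L(t,Y,\dot Y)\diff t\le C\Theta(L)$ on average, and thus for some value of $\xi$. The corresponding curve of Lemma~\ref{lem:steer}, started at $x$, is within distance $C\Theta(L)$ of $x_*$ at time $L$. We complete it at speed $v$ and apply Proposition~\ref{prop:known}\ref{known:DPP}.
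\end{proof}

Hence the convergence of $m_t$ is governed by the free speed, and not by $v$.

\begin{corollary}\label{cor:rates}
Assume \ref{H1}--\ref{H3}. Let $p\ge1$ and $m_0\in\mathcal P_p(\R^d)$, and set $\mathcal T(s)=\int(\abs x-s)_+^p\diff m_0(x)$. Then every equilibrium satisfies, for $t\ge1$,
\begin{equation}\label{eq:rates}
\mathcal T(t+R_0)\le\mathbf W_p(m_t,m_\infty)^p\le\bigl(1+C\Theta'(t)\bigr)^p\,\mathcal T\bigl(t-C\Theta(t)\bigr).
\end{equation}
In particular, if $m_0$ has a density outside some ball, the following hold as $t\to+\infty$.
\begin{enumerate}
\item If $m_0(x)\sim C_0\abs x^{-\theta}$ at infinity, with $C_0>0$ and $\theta>p+d$, then
\[
\mathbf W_p(m_t,m_\infty)^p\sim C_0\,t^{p+d-\theta}\int_{\abs x>1}(\abs x-1)^p\abs x^{-\theta}\diff x .
\]
\item If $\lambda>0$ and $m_0(x)e^{\lambda\abs x}$ stays between two positive constants for large $\abs x$, then
\[
\log\mathbf W_p(m_t,m_\infty)^p=-\lambda t+(d-1)\log t+O(\Theta(t)),
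\]
where the implied constant also depends on $m_0$ and $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
An agent starting at $x$ is at distance at least $\abs x-t-R_0$ from $\Gamma$ at time $t$, and $m_\infty(\Gamma)=1$. This gives the lower bound.

For such an agent, Theorem~\ref{thm:upper} and the concavity of $\Theta$ give
\[
\tau(\gamma)\le\abs x+C+C\Theta(\abs x)\le\abs x+C\Theta(t)+C\Theta'(t)(\abs x-t)_+ .
\]
The upper bound follows by coupling $\gamma(t)$ with $\gamma(\tau(\gamma))$, since these points are at distance at most $(\tau(\gamma)-t)_+$.

In case (a), a change of variables shows that $\mathcal T(t)$ is asymptotic to the stated expression. In case (b), $\mathcal T(t)$ is of order $t^{d-1}e^{-\lambda t}$. We conclude from \eqref{eq:rates}, because $\Theta(t)=o(t)$ and $\Theta'(t)\to0$.
\end{proof}

\subsection{The planner's delay and the inefficiency of equilibria}

\begin{theorem}\label{thm:planner}
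Assume \ref{H1}--\ref{H3}, and let $d\in\{2,3\}$ and $R\ge0$. If $L=\abs{x_0}$ is large enough and $m_0$ is supported in $\overline B(x_0,R)$, then
\[
\mathcal S(m_0)\asymp\Theta(L)^{\frac{d+1}{d+3}}\asymp
\begin{cases}L^{1/5}&\text{if }d=2,\\(\log L)^{2/3}&\text{if }d=3.\end{cases}
\]
Here the constants and the threshold on $L$ may also depend on $R$.
\end{theorem}

\begin{proof}
Use a frame attached to $x_0$, and note that $\varphi^0=L+O(1)$ on $\overline B(x_0,R)$.

\emph{Lower bound.} Let $Q$ be a plan with $\ell=1+\mathcal D(Q)<+\infty$, and set $T=L-R-R_0-1$. Up to time $T$, all agents stay outside $\overline B(0,R_0)$, so $\eta(\gamma(t))=1$. The quantity $t-z(t)+z(0)=\int_0^t(1-\dot z)\diff s$ is nonnegative and nondecreasing. It is at most $\tau(\gamma)-L+C$ at time $\tau(\gamma)$. Hence
\begin{equation}\label{eq:meanlag}
\E\int_0^T(1-\dot z)\diff t\le C\ell .
\end{equation}
Let $\sigma(t)^2=\E\abs{y(t)-y(0)}^2$. For $t\le T$, Markov's inequality shows that $m_t$ gives mass at least $\frac12$ to a box with one side of length $C\ell$ and $n$ sides of length $C(1+\sigma(t))$. By Lemma~\ref{lem:pairs},
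\[
\E\,\rho_Q(t,\gamma(t))=\iint\chi(x-x')\diff m_t\diff m_t\ge c\,\ell^{-1}(1+\sigma(t))^{-n}.
\]
Together with \eqref{eq:lag}, \eqref{eq:meanlag}, and Lemma~\ref{lem:hardy}, this gives $\ell\ge c\,\ell^{-2/(n+2)}\Theta(T)$. Thus $\ell\ge c\,\Theta(L)^{(n+2)/(n+4)}$. Since $\Theta(L)\to+\infty$, the lower bound follows.

\emph{Upper bound.} Set
\[
\ell=\Theta(L)^{\frac{n+2}{n+4}}\ge1,\qquad\lambda=\ell^{-\frac1{n+2}},\qquad L'=L-R_0-1,\qquad F=\lambda(f_{L'}-1).
\]
For a constant $A$ to be chosen, let $\psi(z)=\min\{1/v,\,1+A\ell^{-1}(1+F(z))^{-n}\}$ on $(1,L'-1)$, and let $\psi=1/v$ on the rest of $[0,L']$.

Each agent draws, independently, $s$ uniformly in $[0,\ell]$ and $\xi$ uniformly in the unit ball of $\R^n$. The agent walks to $x_0$ at speed $v$ and waits there until time $R/v+s$. They then follow the graph $y=F(z)\xi$, $0\le z\le L'$, according to
\[
\frac{\mathrm dt}{\mathrm dz}=\sqrt{1+F'(z)^2}\;\psi(z)\le\frac2v .
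\]
Finally, they walk at speed $v$ from $(L',0)$ to a nearest point of $\Gamma$ and stop. This last part of the trip stays in $\{z\ge L'\}$. Let $Q$ be the law of these curves.

The speed on the graph is at most $1/\psi(z)$, so admissibility only has to be checked for an agent on the graph with $z\in(1,L'-1)$. Any other agent within distance $1$ is then on their own graph, at an abscissa $z'$ with $\abs{z-z'}\le1$. Their parameters $(s',\xi')$ satisfy $\abs{s-s'}\le2/v$ and $\abs{F(z')\xi'-F(z)\xi}\le1$. Given $s'$, the abscissa $z'$ is determined, and the second condition has probability at most $C(1+F(z))^{-n}$. Hence $\rho_Q\le C\ell^{-1}(1+F(z))^{-n}$ at the position of the first agent, with $C$ independent of $A$. By \eqref{eq:k}, we can fix $A$ so that $1/k_Q\le\psi$ there. Then $Q$ is a plan.

Since $1+F\ge\lambda f_{L'}$, we obtain from \eqref{eq:fL} that
\[
\mathcal D(Q)\le C+\ell+C\int_0^{L'}\bigl(F'^2+\ell^{-1}(1+F)^{-n}\bigr)\diff z\le C+\ell+C(\lambda^2+\ell^{-1}\lambda^{-n})\Theta(L)\le C\ell.\qedhere
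\]
\end{proof}

The planner spreads the crowd over a depth $\ell$ in the direction of motion. By Lemma~\ref{lem:flat}, selfish agents with a common origin do not.

\begin{theorem}\label{thm:atom}
Assume \ref{H1}--\ref{H3}, and let $d\in\{2,3\}$. If $L=\abs{x_0}$ is large enough and $m_0(\{x_0\})=\alpha>0$, then every equilibrium $Q$ for $m_0$ satisfies
\[
c\,\alpha^{\frac2{d+1}}\Theta(L)-C\le\Delta_Q(x_0)\le C\Theta(L).
\]
In particular, for $m_0=\delta_{x_0}$, the ratio $\mathcal D(Q)/\mathcal S(m_0)$ is of order $L^{2/15}$ if $d=2$ and of order $(\log L)^{1/3}$ if $d=3$.
\end{theorem}

\begin{proof}
In view of Theorems~\ref{thm:upper} and~\ref{thm:planner}, only the lower bound on $\Delta_Q(x_0)$ needs a proof. We use the notation of Section~\ref{sec:front}, and take expectations under $Q$ conditioned on $\gamma(0)=x_0$. Let $m_t'$ be the corresponding law of $\gamma(t)$, so that $m_t\ge\alpha m_t'$, and let $\sigma(t)^2=\E\abs{y(t)}^2$.

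Let $\beta(t)$ be the probability that $\gamma$ is not $\frac v2$-straight at $t$. Let $\nu_t$ be the law of $y(t)$ restricted to the complementary event, so that $\nu_t$ has mass $1-\beta(t)$. For $t<T'=T-2R_0/v$, Lemmas~\ref{lem:front}\ref{front:eta}, \ref{lem:pairs}, and~\ref{lem:flat}\ref{flat:crude} give
\[
\E\,\rho_Q(t,\gamma(t))\ge c\alpha N_1(m_t')\ge c\alpha N_{1+2/v}(m_t')\ge c\alpha N_1(\nu_t).
\]
If $\beta(t)\le\frac14$, then $\nu_t(\overline B(0,2\sigma(t)))\ge\frac12$, and so $N_1(\nu_t)\ge c(1+\sigma(t))^{-n}$. Thus, in all cases,
\[
\beta(t)+\E\,\rho_Q(t,\gamma(t))\ge c\alpha(1+\sigma(t))^{-n}.
\]
We integrate over $[0,T']$ and use \eqref{eq:energy}, \eqref{eq:maximal}, and Lemma~\ref{lem:hardy}. This gives $\Delta+1\ge c\alpha^{2/(n+2)}\Theta(T')$, and $T'\ge L-C$.
\end{proof}

\subsection{Exact asymptotics and limit shape}\label{sec:exact}

Let $d\in\{2,3\}$ and $a=b\int_{\R^n}\chi_0(y)\diff y$. Consider on $\R^n$ the probability density
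\[
P(\xi)=P_0(1-\abs\xi^2)_+,\qquad P_0=\tfrac34\ \text{ if }d=2,\qquad P_0=\tfrac2\pi\ \text{ if }d=3,
\]
and let $P_2=\int\abs\xi^2P(\xi)\diff\xi$. Define $\omega\colon[0,1]\to\R_+$ by
\begin{align*}
\omega\Bigl(\frac{\vartheta-\sin\vartheta}{2\pi}\Bigr)&=\frac12\Bigl(\frac{3a}{\pi^2}\Bigr)^{1/3}(1-\cos\vartheta),\quad\vartheta\in[0,2\pi],&&\text{if }d=2,\\
\omega(s)&=2\Bigl(\frac a\pi\Bigr)^{1/4}\sqrt{s(1-s)},&&\text{if }d=3.
\end{align*}
In both cases, differentiation shows that $\ddot\omega=-2aP_0\,\omega^{-n-1}$ on $(0,1)$. For $d=2$, this is the radial Kepler equation. For $d=3$, the set $\{(s,y)\mid\abs y\le\omega(s)\}$ is a solid ellipsoid.

\begin{theorem}\label{thm:exact}
Assume \ref{H1}--\ref{H4}, and let $d\in\{2,3\}$. Consider a sequence of points $x_0$ with $L=\abs{x_0}\to+\infty$ and, for each of them, an arbitrary equilibrium $Q$ for $m_0=\delta_{x_0}$.
\begin{enumerate}
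\item\label{exact:delay} We have $\Delta_Q(x_0)\sim\frac12(3\pi a)^{2/3}L^{1/3}$ if $d=2$, and $\Delta_Q(x_0)\sim\sqrt{a/\pi}\,\log L$ if $d=3$.
\item\label{exact:shape} In a frame attached to $x_0$, the law under $Q$ of the curve
\[
[0,1]\ni s\longmapsto\Bigl(L^{-1}z(Ls),\ L^{-\frac2{d+1}}y(Ls)\Bigr)
\]
converges weakly, for the uniform topology, to the law of $s\mapsto(s,\omega(s)\xi)$, where $\xi$ has density $P$.
\end{enumerate}
\end{theorem}

The rest of the section is devoted to the proof. We keep the notation of Section~\ref{sec:front}, write $\E$ for the expectation under $Q$, and take $L$ large. By Theorem~\ref{thm:upper}, we have $\Delta+1\le C\Theta(L)$ and $T\sim L$.

\emph{The comparison profile.} Put $w(t)=T^{2/(n+2)}\omega(t/T)$ and $\bar\mu_t(y)=w(t)^{-n}P(y/w(t))$. The function $w$ is concave and symmetric about $T/2$, and
\begin{equation}\label{eq:w}
\ddot w=-2aP_0w^{-n-1},\qquad w(t)\asymp\min(t,T-t)^{\frac2{n+2}},\qquad\dot w^2\le Cw^{-n}.
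\end{equation}
The last bound holds because $\dot w^2-\frac{4aP_0}nw^{-n}$ is constant and is negative at $T/2$.

Fix a constant $t_0>2R_0/v$ so large that $w(t_0)\ge1$ and $w(t_0)+\abs{y(T)}\le vt_0/2$ for all $\gamma\in\mathcal O$. Let $J=[t_0,T-t_0]$. By concavity, $w\ge1$ and $\abs{\dot w}\le v/2$ on $J$. Expanding the square and using the equation for $w$, we see that every Lipschitz curve $y\colon J\to\R^n$ satisfies
\begin{equation}\label{eq:calib}
\tfrac12\abs{\dot y}^2+a\bar\mu_t(y)=aP_0w^{-n}+G[y]+\frac{\mathrm d}{\mathrm dt}\Bigl(\frac{\dot w}{2w}\abs y^2\Bigr),
\end{equation}
where
\[
G[y]=\frac12\abs[\Big]{\dot y-\frac{\dot w}wy}^2+aP_0w^{-n}\Bigl(\frac{\abs y^2}{w^2}-1\Bigr)_+ .
\]
The term $G[y]$ is nonnegative, and it vanishes if $y=w\xi$ with $\abs\xi\le1$.

\emph{The error terms.} Let $\eps=(\log L)^{-2}$. From now on, $\beta(t)$ is the probability that $\gamma$ is not $\eps$-regular at $t$, and $\nu_t\le\mu_t$ is the law of $y(t)$ restricted to the complementary event. Set
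\[
r(t)=\bigl(\eps+\beta(t)+w(t)^{-1}\bigr)w(t)^{-n}.
\]

\begin{lemma}\label{lem:error}
We have $\int_J\beta\diff t\le M$, where $M=C(\log L)^{10}\Theta(L)$, and $\int_Jr\diff t=o(\Theta(L))$.
\end{lemma}

\begin{proof}
For $t\in J$, Markov's inequality and Lemmas~\ref{lem:pairs} and~\ref{lem:front}\ref{front:eta} give
\[
Q\bigl(m_t(\overline B(\gamma(t),5/\eps))>\eps^2\bigr)\le\eps^{-2}N_{5/\eps}(m_t)\le C\eps^{-2-d}\,\E\,\rho_Q(t,\gamma(t)).
\]
Together with \eqref{eq:energy} and \eqref{eq:maximal}, this yields $\int_J\beta\diff t\le C\eps^{-5}\Theta(L)$, which is the first claim.

Split $J$ according to whether $\min(t,T-t)\le M$. Using $\beta\le1$ on the first part and the first claim on the second, we get
\[
\int_J\beta w^{-n}\diff t\le C\Theta(M)+CM^{1-\frac{2n}{n+2}}\le C\Theta(M)=o(\Theta(L)).
\]
Finally, \eqref{eq:w} gives $\int_Jw^{-n}\diff t\le C\Theta(L)$ and $\int_Jw^{-n-1}\diff t\le C$.
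\end{proof}

\emph{The monotonicity inequality.} For finite signed measures on $\R^n$, define
\[
\langle\nu,\nu'\rangle=b\iint\chi_0(y-y')\diff\nu(y)\diff\nu'(y'),\qquad\norm\nu^2=\langle\nu,\nu\rangle .
\]
We identify integrable functions with measures. By \ref{H4}, $\norm\cdot$ is a seminorm and the Cauchy--Schwarz inequality holds. For a Lipschitz function $f$, we have
\begin{equation}\label{eq:conv}
\abs{b\,\chi_0*f-af}\le a\operatorname{Lip}(f).
\end{equation}
Since $\bar\mu_t\le Cw^{-n}$ and $\operatorname{Lip}(\bar\mu_t)\le Cw^{-n-1}$, it follows that
\begin{equation}\label{eq:brackets}
\langle\nu_t,\bar\mu_t\rangle=a\,\E\,\bar\mu_t(y(t))+O(r),\qquad\norm{\bar\mu_t}^2=a\int\bar\mu_t^2\diff y+O(r).
\end{equation}
Both left-hand sides lie in $[0,Cw^{-n}]$. For almost every $t\in J$, define
\begin{gather*}
U=\tfrac12P_2\dot w^2+\langle\nu_t,\bar\mu_t\rangle,\qquad H=\E\,G[y]+\tfrac12\norm{\nu_t-\bar\mu_t}^2,\\
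\Phi=\tfrac12w\dot w\bigl(\E\abs{y/w}^2-P_2\bigr).
\end{gather*}
The functions $U$ and $H$ are nonnegative, and $\Phi$ is Lipschitz continuous on $J$. The next lemma says that an agent who deviates to the profile loses time at a rate at most $U$, while the agents at equilibrium lose $H$ more, up to errors and boundary terms.

\begin{lemma}\label{lem:key}
For almost every $t\in J$,
\begin{align}
\int\mathcal L(t,w\xi,\dot w\xi)P(\xi)\diff\xi&\le U+Cr,\label{eq:dev}\\
\E(1-\dot z)&\ge U+H+\dot\Phi-Cr.\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
Consider the $\eps$-regular curves for which $y(t)$ lies in a given set of diameter at most $1$. By Lemma~\ref{lem:flat}\ref{flat:crude}, their positions at time $t$ are within distance $1+2/v\le5/\eps$ of one another. Their total mass is therefore at most $\eps^2$. Hence $\chi_0*\nu_t\le C\eps^2$ everywhere, and \ref{H2} gives
\[
q(t,\cdot)\le(1+C\eps)\,b\,\chi_0*\nu_t+C\chi_0*(\mu_t-\nu_t).
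\]
Thus $\int q\,\bar\mu_t\diff y\le\langle\nu_t,\bar\mu_t\rangle+Cr$. Now \eqref{eq:dev} follows from \eqref{eq:Lbound}, since $\dot w^2\le Cw^{-1}$ and $U\le Cw^{-n}$.

We turn to \eqref{eq:key}. If $\gamma$ is $\eps$-regular at $t$, then $\rho_Q\le\chi(0)\eps^2$ at $(t,\gamma(t))$, so $\frac12(1-k_Q^2)\ge(1-C\eps)b\rho_Q$ there. If $\gamma'$ is also $\eps$-regular, Lemma~\ref{lem:flat}\ref{flat:fine} and the Lipschitz continuity of $\chi$ give
\[
\chi(\gamma(t)-\gamma'(t))\ge\chi_0(y(t)-y'(t))-C\eps\,\mathbf 1_{\{\abs{y(t)-y'(t)}\le1\}}.
\]
Integrate over pairs of $\eps$-regular curves, recalling that $\eta(\gamma'(t))=1$ and $N_1(\nu_t)\le C\norm{\nu_t}^2$. With \eqref{eq:lag}, this gives
\[
\E(1-\dot z)\ge\tfrac12\E\abs{\dot y}^2+(1-C\eps)\norm{\nu_t}^2 .
\]
For large $L$, we have $C\eps\norm{\nu_t}^2\le\frac12\norm{\nu_t-\bar\mu_t}^2+Cr$. Expanding $\norm{\nu_t}^2$ around $\bar\mu_t$, we obtain
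\begin{equation}\label{eq:expand}
\E(1-\dot z)\ge\tfrac12\E\abs{\dot y}^2+2\langle\nu_t,\bar\mu_t\rangle-\norm{\bar\mu_t}^2+\tfrac12\norm{\nu_t-\bar\mu_t}^2-Cr.
\end{equation}
Next, average \eqref{eq:calib} first under $Q$, and then over $y=w\xi$ with $\xi$ of density $P$. By \eqref{eq:brackets},
\begin{align}
\tfrac12\E\abs{\dot y}^2+\langle\nu_t,\bar\mu_t\rangle&=aP_0w^{-n}+\E\,G[y]+\frac{\mathrm d}{\mathrm dt}\bigl(\tfrac12w\dot w\,\E\abs{y/w}^2\bigr)+O(r),\notag\\
\tfrac12P_2\dot w^2+\norm{\bar\mu_t}^2&=aP_0w^{-n}+\frac{\mathrm d}{\mathrm dt}\bigl(\tfrac12w\dot wP_2\bigr)+O(r).\label{eq:profilecost}
\end{align}
Subtracting these identities and inserting the result in \eqref{eq:expand} proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}\ref{exact:delay}]
Let $\gamma\in\mathcal O$ and $\abs\xi\le1$. Let $Y$ be the continuous curve equal to $w\xi$ on $J$ and affine on each of the two remaining parts of $[0,T]$, with $Y(0)=0$ and $Y(T)=y(T)$. By the choice of $t_0$, it is $\frac v2$-Lipschitz. Apply Lemma~\ref{lem:compare} on $[0,T]$ with $\gamma_1=\gamma_2=\gamma$, average over $\gamma$ and $\xi$, and use \eqref{eq:dev} and Lemma~\ref{lem:error}. This gives
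\[
\int_0^T\E(1-\dot z)\diff t\le\int_JU\diff t+o(\Theta(L)).
\]
On the other hand, $1-\dot z\ge0$, and $\abs\Phi\le C$ at both ends of $J$. So \eqref{eq:key} gives
\[
\int_0^T\E(1-\dot z)\diff t\ge\int_J(U+H)\diff t-o(\Theta(L)).
\]
By Lemma~\ref{lem:front}\ref{front:energy}, we conclude that
\begin{equation}\label{eq:Hsmall}
\int_JH\diff t=o(\Theta(L)),\qquad\Delta=\int_JU\diff t+o(\Theta(L)).
\end{equation}
The Cauchy--Schwarz inequality now shows that $\int_J\abs{\langle\nu_t-\bar\mu_t,\bar\mu_t\rangle}\diff t=o(\Theta(L))$. Hence, by \eqref{eq:profilecost},
\[
\Delta=aP_0\int_Jw^{-n}\diff t+o(\Theta(L)).
\]
If $d=2$, the parametrization of $\omega$ gives $\int_0^1\omega^{-1}\diff s=2(\pi^2/(3a))^{1/3}$, so the main term is $\frac12(3\pi a)^{2/3}T^{1/3}+O(1)$. If $d=3$, the main term is
\[
\frac12\sqrt{\frac a\pi}\int_J\frac{T\diff t}{t(T-t)}=\sqrt{\frac a\pi}\,\log T+O(1).
\]
Since $T\sim L$, the proof is complete.
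\end{proof}

For the limit shape, we first check that $H$ controls the transverse distribution. All the times selected below are taken among those at which $H$ is defined.

\begin{lemma}\label{lem:profile}
Let $t=t(L)\in J$ be such that $w(t)^nH(t)+\beta(t)+w(t)^{-1}\to0$. Then the law of $y(t)/w(t)$ converges to $P$ for $\mathbf W_2$.
\end{lemma}

\begin{proof}
Let $\phi$ be Lipschitz continuous with compact support, and let $f=\phi(\cdot/w)$. Young's inequality gives $\norm f^2\le a\norm f_{L^2}^2=O(w^n)$. By \eqref{eq:conv},
\[
a\Bigl(\E\,\phi(y/w)-\int\phi P\diff\xi\Bigr)=\langle\nu_t-\bar\mu_t,f\rangle+O(\beta+w^{-1})=O\bigl(\sqrt{w^nH}+\beta+w^{-1}\bigr),
\]
with constants depending on $\phi$. This proves weak convergence. Moreover, $\E(\abs{y/w}^2-1)_+\le Cw^nH\to0$. Hence $\E\abs{y/w}^2=\E\min(\abs{y/w}^2,1)+o(1)\to P_2$.
\end{proof}

When $d=3$, every dyadic range of times contributes equally to the delay, so \eqref{eq:Hsmall} says nothing about times of order $T$. We therefore repeat the comparison between two well-chosen intermediate times.

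\begin{lemma}\label{lem:window}
There exists $t_1=t_1(L)\in[t_0,T^{2/3}]$ such that $\int_{t_1}^{T-t_1}H\diff t=o\bigl(T^{\frac{2-n}{n+2}}\bigr)$.
\end{lemma}

\begin{proof}
If $n=1$, take $t_1=t_0$ and use \eqref{eq:Hsmall}. Let $n=2$, so that $M=O((\log L)^{11})$.

\emph{Step 1: choice of the times.} Consider the sets $I_S=\{t\mid S\le\min(t,T-t)\le4S\}$, where $S=4^jT^{1/3}$, $j\ge0$ is an integer, and $4S\le T^{2/3}$. There are at least $c\log T$ of them, and their interiors are disjoint. By \eqref{eq:Hsmall}, one of them satisfies $\int_{I_S}H\diff t=o(1)$. By Markov's inequality, there exists $t_1\in[S,2S]$ such that, with $t_2=T-t_1$,
\[
H(t_i)=o(1/S),\qquad\beta(t_i)\le3M/S\qquad(i=1,2).
\]
On $I_S$, we have $w\asymp\sqrt S$ and $\abs{\dot w}\le C/\sqrt S$. Lemma~\ref{lem:profile} therefore gives $\Phi(t_i)=o(1)$ and $\mathbf W_2(\mu_{t_i},\bar\mu_{t_i})\le\delta\sqrt S$ for some $\delta=\delta(L)\to0$. We may assume that $\delta\ge1/\log L$. In addition,
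\[
\int_{t_1}^{t_2}r\diff t\le C\bigl(\eps\log L+M/S+S^{-1/2}\bigr)=o(1).
\]
By \eqref{eq:key}, it is thus enough to prove that
\begin{equation}\label{eq:goal}
\int_{t_1}^{t_2}\E(1-\dot z)\diff t\le\int_{t_1}^{t_2}U\diff t+o(1).
\end{equation}
We also record that, for almost every $t\in I_S$ and for $t\in\{t_1,t_2\}$,
\begin{equation}\label{eq:munorm}
\norm{\mu_t}\le\norm{\bar\mu_t}+\norm{\nu_t-\bar\mu_t}+\norm{\mu_t-\nu_t}\le C\bigl(S^{-1/2}+\sqrt{H(t)}+\beta(t)\bigr).
\end{equation}

\emph{Step 2: the competitor.} Let $t_1'=t_1+\delta S$ and $t_2'=t_2-\delta S$. By the gluing lemma, there are random variables $\xi$, $(\gamma_1,\zeta_1)$, and $(\gamma_2,\zeta_2)$ on a common probability space with the following properties:
\begin{itemize}
\item $\xi$ has density $P$;
\item $\gamma_i$ has law $Q$, and $\zeta_i$ is uniform in the unit disc and independent of $\gamma_i$;
\item the pair $(y_i(t_i)+\zeta_i,\,w(t_i')\xi)$ is an optimal coupling for $\mathbf W_2$.
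\end{itemize}
The triangle inequality for $\mathbf W_2$ gives
\begin{equation}\label{eq:close}
\bigl(\E\abs{y_i(t_i)-w(t_i')\xi}^2\bigr)^{1/2}\le2+\delta\sqrt S+\abs{w(t_i')-w(t_i)}\le C\delta\sqrt S .
\end{equation}
Let $Y$ be the continuous curve equal to $w\xi$ on $[t_1',t_2']$ and affine on $[t_1,t_1']$ and $[t_2',t_2]$, with $Y(t_i)=y_i(t_i)$.

By Lemma~\ref{lem:front}\ref{front:energy} and the Cauchy--Schwarz inequality, $\abs{y_i(t_i)}\le C\sqrt{S\log L}$. The slopes of the affine parts are thus at most $C(\log L)^{3/2}S^{-1/2}\le v/2$. Also, $z_1(t_1)\le t_1\le t_2-C\log L\le z_2(t_2)$. Lemma~\ref{lem:compare} therefore applies, and taking expectations gives
\[
\int_{t_1}^{t_2}\E(1-\dot z)\diff t\le\int_{t_1}^{t_2}\E\,\mathcal L(t,Y,\dot Y)\diff t .
\]
By \eqref{eq:dev} and since $U\ge0$, the interval $[t_1',t_2']$ contributes at most $\int_{t_1}^{t_2}U\diff t+o(1)$ to the right-hand side.

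\emph{Step 3: the two transitions cost $o(1)$.} We treat $[t_1,t_1']$; the other interval is handled in the same way. By \eqref{eq:Lbound}, $\mathcal L(t,Y,\dot Y)\le C(\abs{\dot Y}^2+q(t,Y))$. By \eqref{eq:close}, $\int_{t_1}^{t_1'}\E\abs{\dot Y}^2\diff t\le C\delta$. It remains to estimate the term in $q$.

Put $h_t(y)=\mu_t(\overline B(y,2))$. By Lemma~\ref{lem:pairs},
\[
\norm{h_t}_{L^2}^2\le CN_4(\mu_t)\le C\norm{\mu_t}^2 .
\]
The density of $y_1(t_1)+\zeta_1$ is at most $h_{t_1}$, so its $L^2$ norm is at most $CS^{-1/2}$ by \eqref{eq:munorm}. The density $\bar\mu_{t_1'}$ of $w(t_1')\xi$ satisfies the same bound. The laws of
\[
\widetilde Y(t)=Y(t)+\frac{t_1'-t}{\delta S}\,\zeta_1,\qquad t\in[t_1,t_1'],
\]
form the $\mathbf W_2$-geodesic between these two densities. By McCann's theorem \cite{Mc}, the functional $f\mapsto\int f^2$ is convex along such geodesics. Hence $\widetilde Y(t)$ has a density with $L^2$ norm at most $CS^{-1/2}$. Since $\abs{Y-\widetilde Y}\le1$, we get
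\[
\E\,q(t,Y(t))\le C\,\E\,h_t(\widetilde Y(t))\le CS^{-1/2}\norm{\mu_t}.
\]
Finally, by \eqref{eq:munorm},
\[
\int_{t_1}^{t_1'}\E\,q(t,Y(t))\diff t\le C\biggl(\delta+\Bigl(\delta\int_{I_S}H\diff t\Bigr)^{1/2}+\frac M{\sqrt S}\biggr)=o(1).
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}\ref{exact:shape}]
Let $J'=[t_1,T-t_1]$ be given by Lemma~\ref{lem:window}. By Markov's inequality, there exists $t_*\in[T/4,T/2]$ such that $H(t_*)=o(T^{-2n/(n+2)})$ and $\beta(t_*)\le CM/T$. By Lemma~\ref{lem:profile}, the law of $\xi_*=y(t_*)/w(t_*)$ converges to $P$.

Let $t\in J'$. Concavity gives $w(t_*)\ge\frac12\max w$, and so $w\ge w(t)/2$ between $t$ and $t_*$. Since $\frac{\mathrm d}{\mathrm dt}(y/w)=w^{-1}(\dot y-\dot wy/w)$, the Cauchy--Schwarz inequality yields
\[
\E\sup_{t\in J'}\abs{y(t)-w(t)\xi_*}^2\le4T\,\E\int_{J'}\abs[\Big]{\dot y-\frac{\dot w}wy}^2\diff t\le8T\int_{J'}H\diff t=o\bigl(T^{\frac4{n+2}}\bigr).
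\]
For $t\in[0,T]\setminus J'$, Lemma~\ref{lem:front}\ref{front:energy} and \eqref{eq:w} give $\abs{y(t)}\le C\sqrt{t_1\Theta(L)}$ and $w(t)\le Ct_1^{2/(n+2)}$. Both bounds are $o(T^{2/(n+2)})$. Therefore
\[
\sup_{s\in[0,1]}\abs[\big]{T^{-\frac2{n+2}}y(Ts)-\omega(s)\xi_*}\longrightarrow0\quad\text{in probability.}
\]
Moreover, $0\le t-z(t)\le C\Theta(L)=o(T)$ on $[0,T]$. This proves the statement with $T$ in place of $L$. We may replace $T$ by $L$ because $T\sim L$, $L\le T+C$, the curves are $1$-Lipschitz, and $\omega$ is uniformly continuous.
\end{proof}

\begin{remark}\label{rem:open}
Assume \ref{H1}--\ref{H3}, and translate a fixed compactly supported crowd to distance $L$. By Theorems~\ref{thm:upper} and~\ref{thm:planner}, its mean delay at equilibrium stays bounded as $L\to+\infty$ if and only if $d\ge4$. For $d\in\{2,3\}$, this mean delay lies between $c\,\Theta(L)^{(d+1)/(d+3)}$ and $C\Theta(L)$, and Theorem~\ref{thm:atom} shows that the upper order is attained if the crowd has an atom. We do not determine the order for crowds without atoms. Agents with different origins lie on different fronts, and our arguments do not control how fast these fronts separate.
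\end{remark}

\end{document}
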